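# The Cost of Trying Every Number of Slices in a Kernel ANOVA Test of Independence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The kernel ANOVA of Ke and Yin tests independence after cutting a continuous variable into slices. We ask what happens under independence when every number of slices up to $N$ is tried. The correlation between two slicings depends on the greatest common divisor of their numbers of slices. One third of the variance is arithmetic noise, which is renewed whenever a slice is added. As a result, the largest standardized statistic grows like $\sqrt{(2/3)\log N}$ for $N=o(n)$, instead of at the usual rate $\sqrt{\log\log N}$, and the smallest permutation $p$-value is $N^{-1/3+o_P(1)}$. We obtain a Gumbel limit when the slices are large and a normal limit when slices of bounded size are allowed. Under the recommended minimum of five observations per slice, the smallest $p$-value of the bias-adjusted test is $n^{-v+o_P(1)}$ with $v=(13-2\sqrt{22})/9\approx0.402$. None of these limits depends on the kernel or on the distribution of the data.

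**KEYWORDS** Extreme values; Greatest common divisor; Independence; Permutation test; Slicing.

## 1. Introduction

Slicing turns a test of independence into a comparison of groups. Ke and Yin (2020) used it to estimate their expected conditional characteristic function-based independence criterion (ECCFIC). The result is a kernel ANOVA that contains the distance components of Rizzo and Székely (2010). They reported $p$-values for six numbers of slices on one dataset and advised placing between 5 and $n/2$ observations in each slice. This advice leaves a user with about $n/5$ tests. It is natural to ask how small the best of their $p$-values will be when the variables are independent.

Existing null theory for slicing treats one number of slices at a time. Hsing and Carroll (1992) studied sliced inverse regression with two observations per slice. Zhang, Chen, and Zhu (2022) proved that a sliced independence statistic is asymptotically normal for a wide range of slice sizes, and Azadkia and Dette (2026) obtained the null limit of a related smoothing estimator. Several procedures do combine slicings. Cook and Zhang (2014) fused them, and Jiang, Ye, and Liu (2015) maximized a penalized likelihood ratio. Closest to our question, Heller et al. (2016) aggregated the partitions of each size and took the smallest $p$-value over sizes. They proved consistency and calibrated the minimum by Monte Carlo.

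The literature on adaptive testing suggests that such a search should be cheap. For nested series expansions, the largest standardized statistic has order $\sqrt{\log\log n}$ (Darling and Erdős 1956; Fan 1996). The same price is paid for a geometric grid of bandwidths (Horowitz and Spokoiny 2001). Imai and Koike (2025) gave general Gaussian approximations for maxima of degenerate U-statistics. These reduce a maximum to a Gaussian one, whose size still depends on the covariance.

In this article, we show that slicing behaves differently, and we find the limit laws of the maximum. To our knowledge, neither the arithmetic form of the covariance nor these laws have appeared before. All results concern the permutation distribution, so they describe the critical values of the combined test whether or not the variables are independent.

Section 2 derives the covariance, and Section 3 gives the two limit laws. Section 4 converts them into statements about $p$-values. Section 5 covers the original $F$-statistic, Section 6 evaluates some constants, and Section 7 discusses limitations. The proofs follow the references.

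## 2. Sliced ECCFIC as a Process in the Number of Slices

In this section, we define the statistics and describe their correlations.

### 2.1. The Statistics

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be a sample with real $Y_1<\dots<Y_n$. Let $K$ be a positive semi-definite kernel with feature map $\phi$ and Gram matrix $\mathbf K=(K_{ij})$. For $2\le L\le n/2$, cutting at the sample quantiles gives the slices
$$I_l=\{i:\lceil iL/n\rceil=l\},\qquad l=1,\dots,L .$$
Their sizes $n_l$ equal $\lfloor n/L\rfloor$ or $\lceil n/L\rceil$. The bias-adjusted version of Ke and Yin's slicing estimator is
$$U_L\equiv\frac1n\sum_{l=1}^L\frac1{n_l-1}\sum_{i\ne j\in I_l}K_{ij}-\frac1{n(n-1)}\sum_{i\ne j}K_{ij}.$$

Put $W^L_{ij}=1/(n_l-1)$ for distinct $i,j\in I_l$, and $W^L_{ij}=0$ otherwise. Define $W^1$ in the same way with a single slice, and let $A^L\equiv W^L-W^1$. Then $nU_L=\langle A^L,\mathbf K\rangle$ in the Frobenius inner product.

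Each $A^L$ lies in the space $\mathcal A$ of symmetric matrices with zero diagonal and zero row sums. Let $\tilde{\mathbf K}$ be the orthogonal projection of $\mathbf K$ onto $\mathcal A$, and let $\hat\sigma^2\equiv\|\tilde{\mathbf K}\|_F^2/\{n(n-3)\}$.

**Definition 1.** For $2\le L\le N\le n/2$, the standardized statistic and its maximum are
$$Z_L\equiv\frac{nU_L}{\sqrt2\,\hat\sigma\,\|A^L\|_F},\qquad Z_N^*\equiv\max_{2\le L\le N}Z_L .$$

Throughout, $P$ is the permutation distribution: the $\mathbf X$ values are fixed and are assigned to the ranks of $Y$ by a uniform random permutation. Both the values and the kernel may change with $n$. We assume one condition.

**(C)** $\hat\sigma>0$ and $\max_iK_{ii}\le C_0\hat\sigma$, where $C_0$ does not depend on $n$.

The statistic $\hat\sigma^2$ is the U-statistic for the Hilbert–Schmidt independence criterion of $\mathbf X$ with itself (Song et al. 2012). For an iid sample of a nonconstant $\mathbf X$ and a bounded characteristic kernel, it converges almost surely to a positive limit. Hence (C) holds almost surely for large $n$. Under independence, the limit theorems below then hold unconditionally as well.

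### 2.2. The Correlation Between Two Slicings

**Theorem 1 (Covariance).** We have $EZ_L=0$ and
$$\operatorname{cov}(Z_L,Z_M)=\frac{\langle A^L,A^M\rangle}{\|A^L\|_F\|A^M\|_F}.$$
Uniformly in $2\le L\le M\le n/2$,
$$\operatorname{cov}(Z_L,Z_M)=\frac{L-1-\{L^2-\gcd(L,M)^2\}/(3M)}{\sqrt{(L-1)(M-1)}}+O\!\left(\frac Mn\right).\tag{1}$$

In particular, the correlation between $Z_L$ and $Z_{L+1}$ tends to $2/3$ when $L\to\infty$ and $L/n\to0$.

### 2.3. A Smooth Part and an Arithmetic Part

Formula (1) can be rewritten as
$$\operatorname{cov}(Z_L,Z_M)=\tfrac23R\{\log(M/L)\}+\tfrac13\kappa(L,M)+O(1/L+M/n),\tag{2}$$
where, for $L\le M$,
$$R(u)\equiv\tfrac32e^{-|u|/2}-\tfrac12e^{-3|u|/2},\qquad \kappa(L,M)\equiv\frac{\gcd(L,M)^2}{LM}\sqrt{\frac LM}.$$
The function $R$ is the correlation of a differentiable stationary process in $\log L$. The first factor of $\kappa$ is Franel's (1924) correlation between sawtooth waves of frequencies $L$ and $M$.

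Since $\gcd(L,M)\le M-L$ for $L<M$, nearby slicings have almost uncorrelated arithmetic parts. By (2), the average of $Z_L,\dots,Z_{L+J-1}$ has variance $2/3+1/(3J)+o(1)$ when $J/L\to0$ and $L/n\to0$.

The smooth part corresponds to averaging $W^L$ over cyclic shifts of the ranks. This produces triangular weights, as does Ke and Yin's kernel regression estimator with a uniform smoothing kernel on the ranks. Thus slicing may be viewed as smoothing plus arithmetic noise. Averaging over shifts is the idea of Scott (1985), and the ratio $2/3$ is familiar from overlapping batch means (Meketon and Schmeiser 1984). The remaining third determines the leading term of the maximum.

## 3. The Largest Statistic and Its Asymptotic Properties

From now on, $N=N_n\to\infty$, and we write $T\equiv\log N$ and $\Lambda\equiv\log\log N$.

### 3.1. Large Slices: A Gumbel Limit

**Theorem 2 (Null Distribution, Large Slices).** If $n/N\ge\sqrt{\log N}$, then for every real $y$,
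$$P\left[\sqrt\Lambda\left(\sqrt{\tfrac32}\,Z_N^*-\sqrt T-\sqrt\Lambda\right)+\frac12\log\frac{4\pi^2\Lambda}{3}\le y\right]\to\exp(-e^{-y}).$$
In particular,
$$Z_N^*=\sqrt{2/3}\,\left(\sqrt{\log N}+\sqrt{\log\log N}\right)+o_P(1).$$

The first square root comes from the arithmetic part. The second square root and the Gumbel fluctuation come from the smooth part.

### 3.2. Small Slices: A Normal Limit

A rule that requires at least $c$ observations per slice corresponds to $N=\lfloor n/c\rfloor$.

**Theorem 3 (Null Distribution, Small Slices).** Fix an integer $c\ge2$, and let $N=\lfloor n/c\rfloor$. Then
$$Z_N^*-\sqrt{2v_c\log n}\ \xrightarrow{d}\ \mathcal N(0,1-v_c),\qquad\text{where}\quad v_c\equiv\frac{5c+1-\sqrt{8(c-1)(2c+1)}}{3(c+1)} .$$

Here $v_c$ is the largest share of the variance that the arithmetic part can carry. It is attained at an average slice size strictly between $c$ and $c+1$. The slicings near that size share one smooth component, which supplies the normal limit. This mechanism is known for strongly correlated Gaussian sequences (Berman 1962; Mittal and Ylvisaker 1975).

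**Corollary 1.** If $N=o(n)$, then $Z_N^*/\sqrt{\log N}\xrightarrow{P}\sqrt{2/3}$.

## 4. The Smallest Permutation p-Value

Let $p_L$ be the exact permutation $p$-value of $Z_L$, that is, $P(Z_L\ge z)$ evaluated at the observed value $z$. Put $p_N^*\equiv\min_{2\le L\le N}p_L$.

**Theorem 4.** For any $N\to\infty$ with $N\le n/2$,
$$\sqrt{2\log(1/p_N^*)}=Z_N^*+o_P(1).$$

Squaring gives the following results.

**Corollary 2.**

1. If $N=o(n)$, then $p_N^*=N^{-1/3+o_P(1)}$.
2. If $n/N\ge\sqrt{\log N}$, then $\log(1/p_N^*)=\frac13T+\frac23\sqrt{T\Lambda}+o_P(\sqrt T)$.
3. If $N=\lfloor n/c\rfloor$, then
$$\frac{\log p_N^*+v_c\log n}{\sqrt{2v_c(1-v_c)\log n}}\xrightarrow{d}\mathcal N(0,1).$$

For $N=o(n)$, the effective number of tests is therefore $N^{1/3+o(1)}$. Rejecting when $p^*_N\le N^{-a}$ has size tending to 1 if $a<1/3$ and to 0 if $a>1/3$. No correction by a power of $\log N$ is sufficient, while the Bonferroni correction is too large by a factor $N^{2/3+o(1)}$.

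## 5. An Extension to the F-Statistic

Let $\mathrm{SST}$ and $\mathrm{SSTr}_L$ be the total and treatment sums of squares of the features $\phi(\mathbf X_i)$. Since $\mathrm{SST}$ is permutation invariant, the kernel ANOVA $F$-statistic of Ke and Yin is an increasing function of
$$Z_L^F\equiv\frac{\mathrm{SSTr}_L-(L-1)\mathrm{SST}/(n-1)}{\sqrt2\,\hat\sigma\,\|A^L\|_F}.$$
This equals $Z_L$ when $L$ divides $n$. Otherwise the two differ, because the slice sizes are unequal.

**Theorem 5.** If $N(\log N)^2\le n$, then Theorems 2 and 4 hold for $Z^F_L$ and the permutation $p$-values of the $F$-statistic.

## 6. Numerical Illustrations

The numbers below are evaluations of our formulas. No simulation is involved.

**Example 1.** Table 1 evaluates (1) as $n\to\infty$. The statistic with 100 slices is more correlated with the one using 200 slices than with the one using 101.

*Table 1. Limiting correlation between $Z_{100}$ and $Z_M$.*

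| $M$ | 101 | 149 | 150 | 199 | 200 | 400 |
|---|---|---|---|---|---|---|
| Correlation | 0.663 | 0.633 | 0.678 | 0.587 | 0.705 | 0.498 |

**Example 2.** Table 2 lists the exponent in $p_N^*=n^{-v_c+o_P(1)}$. The recommendation of Ke and Yin is the case $c=5$.

*Table 2. Exponents for slices with at least $c$ observations.*

| $c$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $v_c$ | 0.519 | 0.451 | 0.402 | 0.367 | 1/3 |

## 7. Discussion

In this article, we found that trying every number of slices costs a power of $N$ on the $p$-value scale. A search over $L=2,4,8,\dots$ costs at most a factor $\log_2N$, by Bonferroni's inequality. A sparse grid is therefore preferable for statistical reasons as well as computational ones, unless the signal is tied to particular cut points. Our normalizations are logarithmic, so in practice the maximum should still be calibrated by permutation.

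We have treated a scalar $Y$ cut at its sample quantiles. Other ways of distributing the leftover observations lead to other covariances. When $n/N\to\infty$ more slowly than $\sqrt{\log N}$, we have proved only the first-order statement of Corollary 1. For slices of bounded size, our results cover the bias-adjusted statistic but not the $F$-statistic.

## Supplementary Material: Proofs

Constants $C$ depend only on $C_0$ and, where it appears, on $c$. We write $\|\cdot\|_r$ for the $L^r(P)$ norm, with $r\ge2$, and "whp" for "with probability tending to one." Put $L_0\equiv\exp(T^{1/4})$, so that $T^k/\sqrt{L_0}\to0$ for every fixed $k$.

Let $\tau$ be the random permutation. Rescale $K$ so that $2\hat\sigma^2=1$, and put $y_i=\phi(\mathbf X_{\tau(i)})-n^{-1}\sum_j\phi(\mathbf X_j)$. Then $\|y_i\|\le C$. Since $A^L\in\mathcal A$,
$$Z_L=\sum_{i,j}w_{ij}\langle y_i,y_j\rangle+\text{constant},\qquad w\equiv W^L/\|A^L\|_F.\tag{3}$$

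### S.1. Proof of Theorem 1

The first part is the moment computation of Mantel (1967). Put $k_{ij}=\tilde K_{\tau(i)\tau(j)}$ and $\nu=\|\tilde{\mathbf K}\|_F^2/\{n(n-1)\}$. Zero row sums give $Ek_{ij}=0$. For off-diagonal pairs $(i,j)$ and $(i',j')$ sharing two, one or no indices, they also give
$$Ek_{ij}k_{i'j'}=\nu,\qquad-\frac{\nu}{n-2},\qquad\frac{2\nu}{(n-2)(n-3)},$$
respectively. Let $A,A'\in\mathcal A$ and $q=\langle A,A'\rangle$. The sums of $A_{ij}A'_{i'j'}$ over the three classes are $2q$, $-4q$ and $2q$. Hence $E\langle A,k\rangle\langle A',k\rangle=2q\nu(n-1)/(n-3)=2\hat\sigma^2q$, which proves the exact formula.

Next, $\langle A^L,A^M\rangle=\langle W^L,W^M\rangle-n/(n-1)$. In particular,
$$\|A^L\|_F^2=L+\sum_l\frac1{n_l-1}-\frac n{n-1}.$$
This lies in $[L-1,2L]$ and equals $(L-1)\{1+O(L/n)\}$.

Partition $(0,1]$ into $L$ equal intervals, and also into $M$ equal intervals. At most $2M$ pairs of intervals meet. If a pair meets in length $\lambda\le1/M$, the corresponding slices, of sizes $n_l$ and $n'_m$, share $e=n\lambda+O(1)$ indices. Their contribution to $\langle W^L,W^M\rangle$ is
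$$\frac{e(e-1)}{(n_l-1)(n'_m-1)}=LM\lambda^2+O(L/n).$$

Each interval of length $1/M$ has at most one point $l/L$ in its interior. That point splits it in proportions $u_l$ and $1-u_l$, where $u_l$ is the fractional part of $lM/L$. Let $g=\gcd(L,M)$. As $l$ runs over $0,\dots,L-1$, $u_l$ runs $g$ times through the multiples of $g/L$ in $[0,1)$. Therefore $\sum_lu_l(1-u_l)=(L^2-g^2)/(6L)$, and
$$LM\sum\lambda^2=\frac LM\Big\{M-2\sum_lu_l(1-u_l)\Big\}=L-\frac{L^2-g^2}{3M}.$$
The total error is $O(LM/n)$. Dividing by the norms gives (1). ∎

### S.2. Three Lemmas on the Permutation Distribution

For a function $f$ of $\tau$, let $\Delta_{ij}f=f(\tau\circ(i\,j))-f(\tau)$. Define
$$D^L_{ij}\equiv\Delta_{ij}Z_L,\qquad\Gamma_{LM}\equiv\frac1{4(n-1)}\sum_{i<j}D^L_{ij}D^M_{ij}.$$

**Lemma 1.** For every real function $f$ of $\tau$,
$$E(Z_Lf)=\frac1{4(n-1)}\sum_{i<j}E(D_{ij}^L\,\Delta_{ij}f).\tag{4}$$
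Moreover, for $L\le M$,
$$\|D^L_{ij}\|_r\le C\sqrt{r/n},\qquad\|Z_L\|_r\le Cr,\qquad\|\Gamma_{LM}-\operatorname{cov}(Z_L,Z_M)\|_r\le Cr^{3/2}/\sqrt L.$$

*Proof.* Zero row sums give $\sum_{i<j}\Delta_{ij}k_{uv}=-2(n-1)k_{uv}$, and so $\sum_{i<j}D^L_{ij}=-2(n-1)Z_L$. The transposition $(i\,j)$ changes the sign of $D_{ij}^L$, so $E(D_{ij}^L\Delta_{ij}f)=-2E(D_{ij}^Lf)$. This proves (4). Taking $f=Z_M$ gives $E\Gamma_{LM}=\operatorname{cov}(Z_L,Z_M)$.

Following Maurey (1979), reveal $\tau(1),\tau(2),\dots$ in turn. The martingale differences of $f$ are
$$d_i=-\frac1{n-i+1}\sum_{j\ge i}E\{\Delta_{ij}f\mid\tau(1),\dots,\tau(i)\}.$$
Real martingale differences satisfy $\|\sum d_i\|_r^2\le(r-1)\sum\|d_i\|_r^2$ (Rio 2009). Hence
$$\|f-Ef\|_r\le\sqrt{rn}\,\max_{i,j}\|\Delta_{ij}f\|_r.\tag{5}$$

Now let $f=\|\sum_{i\in I}y_i\|$ for a fixed set $I$. Since $E\langle y_i,y_j\rangle\le0$ for $i\ne j$, we have $Ef\le C\sqrt{|I|}$. If $I$ is revealed first, only $|I|$ martingale differences are nonzero, and each is bounded. Thus
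$$\Big\|\,\big\|\textstyle\sum_{i\in I}y_i\big\|\,\Big\|_r\le C\sqrt{r|I|}.\tag{6}$$

By (3),
$$D^L_{ij}=2\Big\langle y_j-y_i,\ \sum_{m\ne i,j}(w_{im}-w_{jm})y_m\Big\rangle.\tag{7}$$
A row of $w$ has at most $n/L$ nonzero entries, which are equal and at most $C\sqrt L/n$. So (6) gives the first bound, and (5) then gives the second.

For the third bound, consider $\Delta_{uv}\Gamma_{LM}$. At most $2n$ pairs $\{i,j\}$ meet $\{u,v\}$, and together they contribute at most $Cr/n$ in $L^r$. For any other pair, (7) gives
$$|\Delta_{uv}D^L_{ij}|\le C(w_{iu}+w_{ju}+w_{iv}+w_{jv}).$$
These bounds sum to at most $Cn/\sqrt L$, and the same holds with $M$ in place of $L$. Those pairs therefore contribute at most $C\sqrt{r/(nL)}$. Now apply (5). ∎

Taking $r=T^{1/4}$ in the second bound shows that
$$\max_{L<L_0}|Z_L|=O_P(T^{1/4}).\tag{8}$$

The next proof uses the smooth maximum of Chernozhukov, Chetverikov, and Kato (2013) and the exchangeable-pair argument of Chernozhukov et al. (2022).

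**Lemma 2.** Let $\mathcal L$ be a set of integers in $[L_0,N]$. Let $(G_L)_{L\in\mathcal L}$ be a centered Gaussian vector whose covariances differ from those of $(Z_L)$ by $O(T^{-2})$, uniformly. With $\epsilon=T^{-1/4}$, uniformly in $x$,
$$P(\max_{\mathcal L}G_L\le x-2\epsilon)-o(1)\le P(\max_{\mathcal L}Z_L\le x)\le P(\max_{\mathcal L}G_L\le x+2\epsilon)+o(1).$$

*Proof.* The function $F(z)=(\epsilon/T)\log\sum_Le^{Tz_L/\epsilon}$ lies between $\max z_L$ and $\max z_L+\epsilon$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $f=\chi\{(F-x)/\epsilon\}$. It suffices to show that $Ef(Z)-Ef(G)\to0$ uniformly in $x$.

The absolute values of the second partial derivatives of $f$ sum to at most $CT/\epsilon^2$. Those of the third partial derivatives sum to at most $CT^2/\epsilon^3$. Take $G$ independent of $Z$, and differentiate $Ef(\sqrt tZ+\sqrt{1-t}\,G)$ in $t$. Apply Gaussian integration by parts to the terms in $G$. Apply (4) and Taylor's formula to the terms in $Z$. The derivative is at most
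$$\frac{CT}{\epsilon^2}E\max_{L,M}|\Gamma_{LM}-\operatorname{cov}(G_L,G_M)|+\frac{CT^2n}{\epsilon^3}\max_{i,j}E\max_L|D^L_{ij}|^3$$
in absolute value. The $L^T$ norm of a maximum of $N^2$ variables is at most $e^2$ times their largest $L^T$ norm. By Lemma 1, the display is therefore at most
$$CT^{3/2}\big(T^{-2}+T^{3/2}L_0^{-1/2}\big)+CT^{17/4}n^{-1/2}\to0.\qquad∎$$

**Lemma 3.** Along any sequence with $L_0\le L\le N$, $x\to\infty$ and $x=O(\sqrt T)$,
$$\sqrt{-2\log P(Z_L\ge x)}=x+o(1).$$

*Proof.* We obtain moments from the exchangeable pair, as in Chatterjee (2007). Write $Z=Z_L$ and $m_r=EZ_+^r$. Since $EZ=0$, $EZ^2=1$ and $EZ^4\le C$, we have $m_r^{1/r}\ge EZ_+\ge1/C$.

For even $r\ge4$, apply (4) to $f=Z_+^{r-1}$. Each $Z+D^L_{ij}$ has the law of $Z$, so Taylor's formula and Hölder's inequality give
$$|m_r-(r-1)m_{r-2}|\le r\|\Gamma_{LL}-1\|_{r/2}\,m_r^{1-2/r}+Cnr^2\max_{i,j}\|D^L_{ij}\|_r^3\,m_r^{1-3/r}\le\frac{Cr^{7/2}}{\sqrt L}m_r.$$
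Hence $m_r=m_2(r-1)!!\{1+o(1)\}$, uniformly over even $r\le T^2$.

Let $r\to\infty$ be even with $r=O(T)$. Define $d\tilde P=Z_+^r\,dP/m_r$ and $\zeta=\sqrt r\log(Z/\sqrt r)$. If $k$ is an integer and $2k/\sqrt r\to t\in\mathbb R$, then
$$\tilde Ee^{2k\zeta/\sqrt r}=\frac{m_{r+2k}}{r^km_r}\to e^{t^2/4}.$$
By convexity, the moment generating function converges everywhere. So $\zeta\to\mathcal N(0,1/2)$ in distribution under $\tilde P$. Now
$$P(Z\ge\sqrt r)=m_rr^{-r/2}\,\tilde E\big(e^{-\sqrt r\zeta};\ \zeta\ge0\big).$$
By Stirling's formula, $m_rr^{-r/2}=e^{-r/2+O(1)}$. For every $\delta>0$, the last expectation lies between $e^{-\delta\sqrt r}\tilde P(0\le\zeta\le\delta)$ and 1. Thus $\log P(Z\ge\sqrt r)=-r/2+o(\sqrt r)$. The gaps between consecutive values of $\sqrt r$ vanish, so monotonicity completes the proof. ∎

### S.3. The Cyclic Decomposition

Let $\Pi$ average a matrix over simultaneous cyclic shifts of its rows and columns. It is an orthogonal projection. For a matrix $\Xi$ of independent standard normal variables, put
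$$B_L\equiv\frac{\langle\Pi A^L,\Xi\rangle}{\|A^L\|_F},\qquad V_L\equiv\frac{\langle W^L-\Pi W^L,\Xi\rangle}{\|A^L\|_F}.$$
The processes $B$ and $V$ are independent. Since $\Pi W^1=W^1$, Theorem 1 shows that $B+V$ has exactly the covariance of $Z$.

For real $s\ge2$, write $m=\lfloor s\rfloor$ and $\theta=s-m$. Define the continuous function
$$v(s)\equiv\frac{(m+1)(m-\theta)(m+2\theta)}{3(m+\theta)(m^2-\theta)}.$$

**Lemma 4.** Let $3\le L,M\le n/2$.

1. $\operatorname{var}V_L=v(n/L)+O(1/L)$.
2. $\|B_L-B_M\|_2\le C|\log(L/M)|$.
3. $v(s)\le m/\{3(m-1)\}$. On $[c,\infty)$, $v$ has maximum $v_c$, attained at a single point $s_c\in(c,c+1)$. Outside any neighborhood of $s_c$, its supremum on $[c,\infty)$ is less than $v_c$.

*Proof.* Let $s=n/L$. Exactly $\theta L$ slices have size $m+1$, so the average of $1/(n_l-1)$ over slices is $h=(m-\theta)/\{m(m-1)\}$. Thus $\|W^L\|_F^2=L(1+h)$. The entry of $\Pi W^L$ at cyclic distance $d$ is
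$$\bar w_d=\frac1n\sum_l\frac{n_l-d}{n_l-1}=\frac{1-(d-1)h}{s},\qquad1\le d\le m,$$
and all other entries vanish. Summing the squares gives
$$\|\Pi W^L\|_F^2=\frac{2L}s\left\{\theta+\frac{(2m-1)(m-\theta)^2}{6m(m-1)}\right\}=\{1-v(s)\}\|W^L\|_F^2 .$$
Since $\|A^L\|_F^2=\|W^L\|_F^2-n/(n-1)$, part 1 follows.

These formulas extend $\Pi A^L$ and $\|A^L\|_F$ to real $L=n/s$. The extensions are piecewise smooth. They are also continuous, because $\bar w_m=0$ at $s=m$. We have $|\partial_sh|\le C/s^2$, and hence $|s\,\partial_s\bar w_d|\le C/s$. It follows that $\Pi A^L$ and its derivative in $\log L$ have Frobenius norm $O(\sqrt L)$. Also, $\|A^L\|_F$ has exact order $\sqrt L$, and its derivative in $\log L$ is $O(\sqrt L)$. The ratio has a bounded derivative, which proves part 2.

The bound in part 3 follows from $(m-\theta)(m+2\theta)\le m(m+\theta)$ and $m^2-\theta\ge m^2-1$. It gives $v(s)\le(c+1)/(3c)=v(c)$ for $s\ge c+1$. The right derivative of $\log v$ at $c$ is $1/c^2>0$. So the maximum exceeds $v(c)$ and is attained only inside $(c,c+1)$.

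Put $\gamma=3\max v/(c+1)\le1$. At a maximizer, $\theta$ is a double root of
$$(\gamma-2)\theta^2+c\{1-\gamma(c-1)\}\theta+c^2(1-\gamma c),$$
so the maximizer is unique. The vanishing discriminant gives $(c+1)^2\gamma^2-(10c+2)\gamma+9=0$. The larger root would make $\max v>1$, and the smaller root gives $v_c$. The last assertion follows from continuity. ∎

We use three standard Gaussian bounds. First, the union bound shows that whp
$$V_L\le\sqrt{2T\operatorname{var}V_L}\quad\text{for all }L\le N.\tag{9}$$
Second, Dudley's entropy bound and Lemma 4(2) give, for any $L'$ and $\eta>0$,
$$E\max_{|\log(L/L')|\le\eta}|B_L-B_{L'}|\le C\min\big\{\eta,\sqrt{\log(2+\eta)}\big\}.\tag{10}$$
Third, suppose that $k$ jointly Gaussian standard normal variables have correlations at most $\rho=O(1/T)$, where $T/3\le\log k\le T$. By Slepian's inequality, their maximum stochastically dominates $\sqrt\rho\,g_0+\sqrt{1-\rho}\max_{1\le i\le k}g_i$, with $g_i$ independent standard normal. Hence whp, uniformly in $k$,
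$$\text{their maximum is at least }\sqrt{2\log k}-T^{-1/4}.\tag{11}$$

### S.4. Proof of Theorem 2

In Steps 1–3, we assume that $NT^2\le n$.

*Step 1: A Gaussian model.* Let $O_a(t)=\int_{-\infty}^te^{-a(t-u)}d\beta(u)$ for a single Brownian motion $\beta$. Put $S=\sqrt3(O_{1/2}-O_{3/2})$. This stationary process has covariance $R$, with $R(0)=1$ and $-R''(0)=3/4$. Its derivative is a linear combination of $O_{1/2}$ and $O_{3/2}$, so
$$\sup_{[0,T]}(|S|+|S'|)=O_P(\sqrt\Lambda).\tag{12}$$
The pair $(O_{1/2},O_{3/2})$ is a stationary Gaussian Markov process with nonsingular covariance. Its transition laws converge in total variation to its stationary law. Hence $S$ is strongly mixing.

The kernel $\kappa$ is the product of $\min(L,M)/\sqrt{LM}$ and
$$\frac{\gcd(L,M)^2}{LM}=12\int_0^1\big(\{Lx\}-\tfrac12\big)\big(\{Mx\}-\tfrac12\big)\,dx,$$
where braces denote fractional parts. It is therefore positive semi-definite. Let $(\xi_L)$ be centered Gaussian with covariance $\kappa$, independent of $S$, and define $G$ by
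$$\sqrt{3/2}\,G_L=S(\log L)+\xi_L/\sqrt2,\qquad L_0\le L\le N.$$
By (2), Lemma 2 applies. Since $\sqrt\Lambda\,T^{-1/4}\to0$, and in view of (8), it suffices to prove the limit law for $\max G_L$.

*Step 2: The arithmetic part acts as a drift.* Let $H=\max_{T/2\le t\le T}\{S(t)+\sqrt t\}$. We claim that
$$\sqrt{3/2}\,\max G_L=H+O_P(T^{-1/4}).\tag{13}$$

We have $P(\xi_L/\sqrt2>\sqrt{\log L+2\Lambda})\le1/(LT^2)$, so whp none of these events occurs for $L\le N$. The terms with $\log L\ge T/2$ are then at most $H+O(\Lambda/\sqrt T)$. By (12), the other terms are at most $\sqrt{T/2}+O_P(\sqrt\Lambda)$, which is whp less than $H$. This is the upper bound.

For the lower bound, condition on $S$ and let $t^*$ attain $H$. At least $e^{t^*}/(2T)$ integers $L$ satisfy $t^*-1/T\le\log L\le t^*$. Any two of them have $\kappa(L,M)\le(M-L)^2/(LM)\le C/T^2$. By (11), the largest $\xi_L/\sqrt2$ among them is whp at least $\sqrt{t^*}-CT^{-1/4}$. By (12), $S(\log L)=S(t^*)+O_P(\sqrt\Lambda/T)$ on this block. This proves (13).

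*Step 3: The law of $H$.* By stationarity and time reversal, $H-\sqrt T$ has the law of
$$\max_{0\le u\le T/2}\{S(u)-\psi(u)\},\qquad\psi(u)=\sqrt T-\sqrt{T-u}\ \ge\ \frac u{2\sqrt T}.$$
The upcrossing rate of $S$ at level $x$ is $\mu(x)=\sqrt3\,e^{-x^2/2}/(4\pi)$. We use two facts from Leadbetter, Lindgren, and Rootzén (1983, Chapters 7 and 8).

(a) By Rice's formula, $P(\max_{[0,1]}S>x)\le C\mu(x)$ for $x\ge0$.

(b) Since $R$ is twice differentiable and $R(u)\log u\to0$, we have $P(\max_{[0,b]}S\le x)\to e^{-\omega}$ whenever $b\to\infty$ and $b\mu(x)\to\omega<\infty$.

Take
$$b=2\sqrt{T/\Lambda},\qquad x=\sqrt\Lambda+\frac{y-\frac12\log(4\pi^2\Lambda/3)}{\sqrt\Lambda}.$$
For fixed $z\ge0$, we have $\psi(zb)=\{z+o(1)\}/\sqrt\Lambda$. Hence $b\,\mu\{x+\psi(zb)\}\to e^{-y-z}$.

Fix $a>0$, and split $[0,ab]$ into $J$ equal intervals. On each interval, bound $\psi$ by its values at the two endpoints. Remove a piece of length $\sqrt b$ from each interval. By (a), this changes the probabilities by $o(1)$. By strong mixing, the $J$ trimmed maxima are asymptotically independent. Apply (b) to each of them, and then let $J\to\infty$. The upper and lower Riemann sums give
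$$P\{S(u)\le x+\psi(u)\text{ for all }u\le ab\}\to\exp\Big(-\int_0^ae^{-y-z}dz\Big).$$
By (a), the probability of a crossing in $[ab,T/2]$ is eventually at most
$$C\mu(x)\sum_{k\ge0}\exp\Big\{-\frac{x(ab+k)}{2\sqrt T}\Big\}\le Ce^{-y}e^{-a/2}.$$
Letting $a\to\infty$ yields $P(H-\sqrt T\le x)\to\exp(-e^{-y})$. With (13), this proves the theorem when $NT^2\le n$.

*Step 4: The full range.* Now assume only that $n/N\ge\sqrt T$. Steps 1–3 apply to $N'=\lfloor N/T^2\rfloor$. Since $\log N'=T-2\Lambda+o(1)$, $Z^*_{N'}$ has the stated limit with the normalizing constants of $N$.

For $N'<L\le N$, Lemma 4 gives $\operatorname{var}V_L\le1/3+O(T^{-1/2})$. By (9), (10) and Lemma 2,
$$\max_{N'<L\le N}Z_L\le\sqrt{2T/3}+O_P(\sqrt{\log\Lambda}).$$
On the other hand, $Z_{N'}^*=\sqrt{2T/3}+\sqrt{2\Lambda/3}+o_P(1)$. So $Z_N^*=Z^*_{N'}$ whp. ∎

### S.5. Proof of Theorem 3

Let $L^*=\lfloor n/s_c\rfloor$. By Lemma 4, $\operatorname{var}B_{L^*}\to1-v_c$. Also, $\sqrt{\log n}-\sqrt T\to0$. By (8) and Lemma 2, it suffices to show that
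$$\max_{L_0\le L\le N}(B_L+V_L)=\sqrt{2v_cT}+B_{L^*}+o_P(1).\tag{14}$$

*Upper bound.* Fix $\eta>0$. By Lemma 4, there is a $\delta>0$ such that, for large $n$, $\operatorname{var}V_L\le v_c-\delta$ whenever $|\log(L/L^*)|>\eta$. By (9) and (10), these $L$ contribute at most $\sqrt{2(v_c-\delta)T}+O_P(\sqrt\Lambda)$, which is negligible. The other $L$ contribute at most $\sqrt{2v_cT}+B_{L^*}+o_P(1)$, plus a nonnegative variable with mean at most $C\eta$. Let $\eta\to0$.

*Lower bound.* Consider the window $|L-L^*|\le n/T$. For large $n$, it lies in $[L_0,N]$ and $n/L\in(c,c+1)$ throughout. Uniformly on it, $\operatorname{var}V_L=v_c+O(1/T)$ and $B_L=B_{L^*}+o_P(1)$. By (11), it remains to find at least $n/(CT^4)$ indices in the window with pairwise covariances $\operatorname{cov}(V_L,V_M)=O(1/T)$.

Discard every $L$ with $aL\equiv0\pmod n$ for some integer $1\le a\le T$. There are at most $T^2$ such indices. Join two remaining indices if $aL+a'M\equiv0\pmod n$ for some integers with $1\le|a|,|a'|\le T$. Given $L$, $a$ and $a'$, there are at most $|a'|$ solutions $M$ modulo $n$. So all degrees are at most $4T^3$. A greedy choice gives at least $n/(CT^4)$ indices, no two of which are joined.

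Take two of them, $L$ and $M$, and consider the points $\mathbf x_i=(iL/n,\,iM/n)$ modulo 1, for $i=1,\dots,n$. The Erdős–Turán–Koksma inequality (Drmota and Tichy 1997, Theorem 1.21) bounds their discrepancy over rectangles by
$$\frac CT+C\sum_{\mathbf k\in\mathbb Z^2,\ 0<\|\mathbf k\|_\infty\le T}\Big|\frac1n\sum_{i=1}^ne^{2\pi\sqrt{-1}\,\mathbf k\cdot\mathbf x_i}\Big|.$$
Every exponential sum vanishes by our choice of indices. So the discrepancy is $O(1/T)$.

Read matrix indices modulo $n$. For $1\le d\le c$, we have $W^L_{i,i+d}=f_{L,d}(iL/n)$, where
$$f_{L,d}(x)=\frac{1\{\lceil x+dL/n\rceil=\lceil x\rceil\}}{\#\{k\in\mathbb Z:\lceil x+kL/n\rceil=\lceil x\rceil\}-1}.$$
This is a step function with period 1, values in $[0,1]$, and at most $2c+3$ jumps per period. The averages of $f_{L,d}$, of $f_{M,d}$ and of their tensor product over the points $\mathbf x_i$ therefore equal the corresponding integrals up to $O(1/T)$. Consequently,
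$$\langle W^L-\Pi W^L,W^M-\Pi W^M\rangle=2\sum_{d=1}^c\sum_{i=1}^n\big(W^L_{i,i+d}W^M_{i,i+d}-\bar w^L_d\bar w_d^M\big)=O(n/T).$$
Since $\|A^L\|_F\|A^M\|_F\ge n/C$, we obtain $\operatorname{cov}(V_L,V_M)=O(1/T)$. This proves (14). ∎

### S.6. Proof of Corollary 1

The lower bound follows from Theorem 2 applied to $\lfloor N/T^2\rfloor$. Along a subsequence with $NT^2\le n$, Theorem 2 also gives the upper bound. Along a subsequence with $NT^2>n$, we have $T\sim\log n$. For every fixed $c$, eventually $Z_N^*\le Z^*_{\lfloor n/c\rfloor}$. Apply Theorem 3, and note that $v_c\to1/3$ as $c\to\infty$. ∎

### S.7. Proof of Theorem 4

Theorem 2 applied to $\lfloor N/T^2\rfloor$ gives $Z_N^*\ge\sqrt T/2$ whp. Lemma 3, the union bound and (8) give $Z_N^*\le2\sqrt T$ whp. By (8), the maximum is whp attained at some $L\ge L_0$.

Put $z_L=\sqrt{2\log(1/p_L)}$, which is a nondecreasing function of $Z_L$. For $L\ge L_0$, Lemma 3 shows that $z_L=Z_L+o(1)$ uniformly when $T^{1/3}\le Z_L\le2\sqrt T$. It also shows that $z_L\le T^{1/3}+o(1)$ when $Z_L<T^{1/3}$.

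Finally, $P(p_L\le u)\le u$ for every $u$. So $\min_{L<L_0}p_L>L_0^{-2}$ whp, which means that $\max_{L<L_0}z_L\le2T^{1/4}$. Hence $\max_Lz_L=Z_N^*+o_P(1)$. ∎

### S.8. Proof of Theorem 5

We have $\mathrm{SSTr}_L=\sum_ln_l^{-1}\|\sum_{i\in I_l}y_i\|^2$, whose mean is $(L-1)\mathrm{SST}/(n-1)$. By (3), $Z_L^F-Z_L=(f-Ef)/\|A^L\|_F$, where
$$f=\sum_l\frac1{n_l}\sum_{i\in I_l}\|y_i\|^2-\sum_l\frac1{n_l(n_l-1)}\sum_{i\ne j\in I_l}\langle y_i,y_j\rangle.$$
Let $s=n/L\ge T^2$. Slice sizes differ by at most one, so a transposition changes the first sum by at most $C/s^2$. By (6), it changes the second sum by at most $C\sqrt{rs}/s^2$ in $L^r$. Then (5) gives $\|Z_L^F-Z_L\|_r\le Cr/s$. Markov's inequality with $r=T^{3/2}$ yields
$$P\big(|Z^F_L-Z_L|>CT^{-1/2}\big)\le\exp(-T^{3/2}).$$
By the union bound, $\max_{L\le N}|Z_L^F-Z_L|=O_P(T^{-1/2})$, so Theorem 2 and (8) carry over. The probabilities in Lemma 3 are at least $e^{-O(T)}$, so that lemma carries over too. The proof in S.7 now applies unchanged. ∎
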